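\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\np}{\mathsf{NP}}

\title{On Breaking the Factor-$3$ Barrier for Fair $k$-Center\\ with Paired Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-per-group fair $k$-center problem, the data points are divided into $k$ groups, and we must pick one center from each group so that the covering radius is as small as possible. In general metrics, the best polynomial-time approximation factor is $3$ unless $\mathsf P=\np$. Whether Euclidean geometry permits a better factor is open. We answer this question for \emph{paired} instances, which have arbitrarily many groups of at most two points each.

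We give a deterministic polynomial-time $2.68$-approximation for paired instances in Euclidean space of any dimension. More generally, we obtain a dimension-free factor below $3$ in $\ell_p$ for every $1<p<\infty$. In tree metrics, including the real line, we give a $2$-approximation and show that this is optimal. All group requirements are met exactly. The improvement is due to the geometry, because we prove that paired instances in general metrics are $\np$-hard to approximate within $3-\epsilon$. We do not settle the Euclidean problem for larger groups. We show that it reduces to groups of size three, and that the standard reduction to matroid intersection cannot beat factor $3$ even in the plane.
\end{abstract}

\section{Introduction}\label{sec:intro}

The $k$-center problem asks for $k$ data points that minimize the largest distance from a data point to the chosen set. It has a polynomial-time $2$-approximation in every metric space~\cite{gonzalez,hs}. When the centers serve as a summary of the data, one may also prescribe how many of them come from each of several groups. This is the fair $k$-center problem~\cite{kam}, a special case of matroid center. Both problems admit a $3$-approximation~\cite{cllw,jnn}.

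Building on the work of Chuzhoy et al.~\cite{chuzhoy}, Thejaswi~\cite{thejaswi} showed that factor $3$ is optimal in general metrics even when each group contributes exactly one center. That paper points to additional metric structure, Euclidean space in particular, as the remaining source of improvement. Little has been published in this direction for exact requirements and an unbounded number of groups. On the real line, the best factor lies between $2$ and $2.5$~\cite{cllw,asw}. In higher dimensions, the algorithms of Lin et al.~\cite{lin} beat factor $3$, but take time exponential in $k$. There is also a discouraging precedent: the Euclidean \emph{supplier} problem with group constraints is $\np$-hard to approximate within $3-\epsilon$~\cite{lnw}.

We study the smallest group size that leaves any choice, where each group offers at most two candidates. This restriction is analogous to graph balancing in scheduling~\cite{eks}, where each job may run on at most two machines. As we show, it retains the full inapproximability of fair $k$-center.

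\medskip\noindent\textbf{Technical challenges.}
Let $r$ be the optimal radius. The standard algorithm chooses a maximal family of disjoint balls of radius $r$ and opens one center in each by matching. A point whose ball touches a chosen ball may end up at distance $3r$ from its center. This happens when four points are collinear, so Euclidean geometry does not exclude it. By the hardness of the supplier problem, a better algorithm has to use the feature that distinguishes centers from suppliers: \emph{a candidate center must itself be served}. Choosing the balls more carefully does not suffice. We prove that no matroid constructed from the metric alone can beat factor $3$ in the plane.

\begin{tcolorbox}
\textbf{Question:} \emph{Can geometry yield a polynomial-time factor below $3$, with exact requirements and arbitrarily many groups, in a regime where factor $3$ is optimal for general metrics?}
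\end{tcolorbox}

\noindent\textbf{Our contributions.}
We answer this question affirmatively. Our results for paired instances are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Metric & Polynomial-time guarantee & Reference\\
\hline
trees and the real line & factor $2$, optimal & Theorems~\ref{thm:tree} and~\ref{thm:hard}\\
$\delta$-hyperbolic & $2\,\opt+4\delta$ & Theorem~\ref{thm:tree}\\
Euclidean, any dimension & factor $2.68$ & Theorem~\ref{thm:euclid}\\
$\ell_p$ with $1<p<\infty$, any dimension & factor $c_p<3$ & Theorem~\ref{thm:euclid}\\
general & factor $3$, optimal & \cite{cllw} and Theorem~\ref{thm:hard}\\
\hline
\end{tabular}
\end{center}

Our algorithms replace disjoint balls by a matching on the candidate centers. The matching is chosen so that every data point is close to \emph{both} ends of some edge, or to a center that is already fixed. The groups form a second matching, and the union of two matchings is bipartite. Hence we can choose one end of every edge and one point of every group simultaneously. Because candidates must themselves be served, each undecided candidate has another candidate nearby. We use these short edges first, and the geometry then prevents any conflict among the longer edges that are still needed.

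Section~\ref{sec:defs} contains the definitions and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:hard} proves the lower bounds and describes the obstacle for larger groups. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes.

\section{Problem Definitions}\label{sec:defs}

Throughout, $(U,d)$ is a finite metric space whose pairwise distances are available to the algorithm. We write $B(u,r)=\{v\in U:d(u,v)\le r\}$ and $\cost(S)=\max_{u\in U}\min_{s\in S}d(u,s)$.

\begin{definition}[One-per-group and paired fair $k$-center]
An instance of \emph{one-per-group fair $k$-center} consists of $(U,d)$ and a partition of $U$ into nonempty groups $G_1,\dots,G_k$. A \emph{solution} is a set $S\subseteq U$ with $|S\cap G_i|=1$ for all $i$, and $\opt$ is the least cost of a solution. The instance is \emph{paired} if $|G_i|\le2$ for all $i$.
\end{definition}

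The two points of a group may be arbitrarily far apart.

\begin{definition}[Hyperbolic metrics]
A metric is \emph{$\delta$-hyperbolic} if all points $u,w,z,o$ satisfy
\[
d(u,w)+d(z,o)\le\max\{d(u,z)+d(w,o),\;d(w,z)+d(u,o)\}+2\delta.
\]
\end{definition}

Every tree metric, that is, every subset of an edge-weighted tree with the path distance, is $0$-hyperbolic. Our lower bounds start from the following problem.

\begin{definition}[Label cover]
An instance consists of a bipartite graph $(X\cup Y,E)$ without isolated vertices and a map $\pi_e:[q]\to[q]$ for each edge $e$. A labeling $\sigma:X\cup Y\to[q]$ \emph{satisfies} $e=(x,y)\in X\times Y$ if $\pi_e(\sigma(x))=\sigma(y)$.
\end{definition}

By the PCP theorem and parallel repetition~\cite{almss,raz}, there is a constant $q\ge2$ for which it is $\np$-hard to distinguish between two cases: some labeling satisfies all edges, or every labeling satisfies at most one fifth of them.

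\section{Approximation Algorithms}\label{sec:alg}

We use the threshold method of Hochbaum and Shmoys~\cite{hs}. The value $\opt$ is one of the distances $d(u,v)$, so we try each such distance $r$ and return the best solution found. We first reduce the task for a fixed $r$ to the construction of a matching. We then construct this matching in normed spaces and in trees.

\subsection{Reduction to a matching problem}

\begin{lemma}\label{lem:prop}
Given a paired instance and $r\ge0$, we can in polynomial time either certify that $\opt>r$, or mark every point as \emph{forced}, \emph{excluded} or \emph{free} so that:
\begin{enumerate}
\item[(a)] the free points form a union of two-point groups, and every other group contains exactly one forced point;
\item[(b)] for every $u\in U$, the ball $B(u,r)$ contains a forced point or at least two free points.
\end{enumerate}
\end{lemma}
\begin{proof}
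We apply unit propagation. Initially the points of one-point groups are forced and all other points are free. While some ball violates (b), it contains no forced point and at most one free point. If it contains one, mark that point as forced and the other point of its group as excluded. If it contains none, report $\opt>r$.

By induction, every solution of cost at most $r$ contains all forced points and no excluded point, so the report is correct. Each step preserves (a) and reduces the number of free points.
\end{proof}

Let $M$ be a matching on the free points, that is, a family of disjoint two-element sets of free points. Its edges need not be related to the groups. We call $u\in U$ \emph{$R$-settled} if $B(u,R)$ contains a forced point or both ends of an edge of $M$.

\begin{lemma}\label{lem:round}
Given a matching $M$ for which every point is $R$-settled, we can compute a solution of cost at most $R$ in polynomial time.
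\end{lemma}
\begin{proof}
By (a), the groups form a perfect matching $M'$ on the free points. Every cycle of the multigraph $M\cup M'$ alternates between $M$ and $M'$, so this multigraph is bipartite. Let $S$ consist of one side of a bipartition together with the forced points. Then $S$ contains exactly one point of each group and one end of each edge of $M$. Hence $S$ is a solution that meets every ball $B(u,R)$.
\end{proof}

\subsection{Euclidean and $\ell_p$ regime}

\begin{theorem}\label{thm:euclid}
Paired fair $k$-center admits a deterministic polynomial-time $2.68$-approximation in Euclidean space of any dimension. For $1<p<\infty$, it admits a deterministic polynomial-time $c_p$-approximation in $\ell_p$ of any dimension, where
\[
c_p=1+\frac{2}{(1+2^{-s})^{1/s}}<3,\qquad s=\max\Bigl\{p,\frac{p}{p-1}\Bigr\}.
\]
\end{theorem}
\begin{proof}
For $c\ge2$, say that a metric has the \emph{$c$-branching property} if the following holds for every $r\ge0$. Whenever $u,v,g\in B(f,r)$ and $h\in B(g,r)$, we have
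\begin{equation}\label{eq:branch}
d(u,h)\le cr\qquad\text{or}\qquad d(v,h)\le cr\qquad\text{or}\qquad d(u,v)\le(c-1)r.
\end{equation}
The proof has three steps. ($i$) The $c$-branching property yields a matching that settles every point (Claim~\ref{cl:match}). ($ii$) Euclidean space has this property with $c=2.68$ (Claim~\ref{cl:l2}). ($iii$) The space $\ell_p$ has it with $c=c_p$ (Claim~\ref{cl:lp}).

\begin{claim}\label{cl:match}
Suppose that the metric has the $c$-branching property and that the marking satisfies (b). Then we can compute in polynomial time a matching for which every point is $cr$-settled.
\end{claim}
\begin{proof}
We write \emph{settled} for $cr$-settled, and build $M$ in two stages.
\begin{itemize}
\item \emph{Short edges.} Take a maximal matching in the graph that joins two free points when their distance is at most $r$.
\item \emph{Long edges.} While some point $u$ is unsettled, choose two free points of $B(u,r)$ and add them to $M$ as an edge.
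\end{itemize}
In the second stage, $B(u,r)$ contains no forced point, so it contains two free points by (b). The new edge settles $u$, and settled points remain settled. Thus there are at most $|U|$ iterations. To see that $M$ remains a matching, we prove that when an unsettled point $u$ is processed, every free point $f\in B(u,r)$ is still unmatched.

If $f$ lies on a short edge, then both ends of that edge are within $2r\le cr$ of $u$. Hence $u$ is settled, a contradiction.

Suppose instead that $f$ lies on a long edge $\{f,a\}$, added earlier for a point $v$. Then $f,a\in B(v,r)$, and $v$ was unsettled at the end of the first stage. We now apply (b) to the candidate $f$ itself. A forced point in $B(f,r)$ would settle $u$, so $B(f,r)$ contains a free point $g\ne f$. The first stage left $f$ unmatched. By maximality, $g$ therefore lies on a short edge $\{g,h\}$.

Both $u$ and $v$ are within $2r$ of $g$, yet the edge $\{g,h\}$ settles neither of them. It follows that $d(u,h)>cr$ and $d(v,h)>cr$. By~\eqref{eq:branch}, $d(u,v)\le(c-1)r$. Therefore
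\[
\{f,a\}\subseteq B(v,r)\subseteq B(u,cr),
\]
so $u$ is settled, again a contradiction.
\end{proof}

Condition~\eqref{eq:branch} is trivial for $r=0$. In the next two claims we translate and scale so that $f=0$ and $r=1$.

\begin{claim}\label{cl:l2}
Euclidean space has the $c$-branching property for $c=2.68$.
\end{claim}
\begin{proof}
Assume that $\|u-h\|>c$ and $\|v-h\|>c$. Write $h=\rho e$, where $e$ is a unit vector and $0<\rho\le2$. Set $\kappa=(c^2-5)/4=0.5456$. From
\[
c^2<\|u-h\|^2\le1+\rho^2-2\rho\langle u,e\rangle
\]
we obtain
\[
\langle u,e\rangle<-\frac{c^2-1-\rho^2}{2\rho}\le-\kappa.
\]
Consequently,
\[
\|u+\kappa e\|^2=\|u\|^2+2\kappa\langle u,e\rangle+\kappa^2\le1-\kappa^2<0.703<0.84^2.
\]
The same bound holds for $v$. Both points lie within $0.84$ of $-\kappa e$, so $\|u-v\|\le1.68=c-1$.
\end{proof}

\begin{claim}\label{cl:lp}
For $1<p<\infty$, the space $\ell_p$ has the $c_p$-branching property.
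\end{claim}
\begin{proof}
Clarkson's inequalities~\cite{clarkson} imply that all $x,y$ in the unit ball of $\ell_p$ satisfy
\[
\|x+y\|^s+\|x-y\|^s\le2^s.
\]
Put $\tau=c_p-1$, so that $\tau\ge1$ and $2^s-\tau^s=(\tau/2)^s$. Assume that $\|u-h\|>c_p$ and $\|v-h\|>c_p$. Since $\|g-h\|\le1$, we have $\|u-g\|>\tau$ and $\|v-g\|>\tau$. The displayed inequality gives $\|u+g\|<\tau/2$ and $\|v+g\|<\tau/2$. Hence $\|u-v\|<\tau$.
\end{proof}

For $r=\opt$, Lemma~\ref{lem:prop} returns a marking. Claim~\ref{cl:match} and Lemma~\ref{lem:round} turn it into a solution of cost at most $c\cdot\opt$, with $c$ given by Claim~\ref{cl:l2} or Claim~\ref{cl:lp}.
\end{proof}

\subsection{Tree regime}

Trees do not in general have the $c$-branching property for any $c<3$. We can nevertheless reach factor $2$ by choosing the short edges in a suitable order. No long edges are then needed.

\begin{theorem}\label{thm:tree}
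For paired fair $k$-center in a $\delta$-hyperbolic metric, a solution of cost at most $2\,\opt+4\delta$ can be computed in deterministic polynomial time. In particular, there is a $2$-approximation in tree metrics.
\end{theorem}
\begin{proof}
The least valid $\delta$ can be computed by inspecting all quadruples. Take $r=\opt$ and the marking of Lemma~\ref{lem:prop}. Fix any point $o\in U$, call $d(o,u)$ the \emph{depth} of $u$, and set $L=r+2\delta$.

Process the free points in order of nondecreasing depth. If the current point is unmatched, consider the other unmatched free points within distance $L$ of it. If there are any, match it to one of least depth. Let $M$ be the resulting matching. We prove a distance inequality (Claim~\ref{cl:deep}) and a property of $M$ (Claim~\ref{cl:order}), and then combine them to settle every point (Claim~\ref{cl:settle}).

\begin{claim}\label{cl:deep}
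If $z$ is at least as deep as both $u$ and $w$, then $d(u,w)\le\max\{d(u,z),d(w,z)\}+2\delta$.
\end{claim}
\begin{proof}
In the definition of hyperbolicity, bound $d(u,o)$ and $d(w,o)$ by $d(z,o)$, and cancel this term.
\end{proof}

\begin{claim}\label{cl:order}
Let $f$ be a free point that $M$ leaves unmatched, and let $g\ne f$ be a free point with $d(f,g)\le L$. Then $g$ is matched, and its partner $h$ is no deeper than $f$.
\end{claim}
\begin{proof}
The point $g$ was already matched when $f$ was processed, since otherwise $f$ would have found a partner. If the edge $\{g,h\}$ was created while processing $h$, then $h$ precedes $f$ in the order. If it was created while processing $g$, then $f$ was an available partner and $h$ was an available partner of least depth.
\end{proof}

\begin{claim}\label{cl:settle}
Every point $u\in U$ is $(2r+4\delta)$-settled.
\end{claim}
\begin{proof}
We may assume that $B(u,2r)$ contains no forced point. By (b), $B(u,r)$ contains distinct free points $f$ and $f'$, where $f$ is at least as deep as $f'$. If either is matched, then both ends of its edge are within $r+L$ of $u$, and we are done.

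Otherwise $d(f,f')>L$ by Claim~\ref{cl:order}. This implies that $f$ is deeper than $u$, because otherwise Claim~\ref{cl:deep} would give $d(f,f')\le r+2\delta=L$.

By (b) applied to $f$, there is a free point $g\ne f$ in $B(f,r)$. By Claim~\ref{cl:order}, it lies on an edge $\{g,h\}\in M$ with $h$ no deeper than $f$. We have $d(u,g)\le2r$ and $d(f,h)\le r+L$. Since $f$ is at least as deep as both $u$ and $h$, Claim~\ref{cl:deep} gives
\[
d(u,h)\le r+L+2\delta=2r+4\delta.
\]
Thus the edge $\{g,h\}$ settles $u$.
\end{proof}

The theorem follows from Claim~\ref{cl:settle} and Lemma~\ref{lem:round}.
\end{proof}

\begin{remark}[Arbitrary matroids]
Both matchings were constructed using property (b) alone. They therefore also round half-integral solutions of the natural linear relaxation of matroid center. Let $\rk$ be the rank function of a matroid on $U$. Suppose that $y\in\{0,\frac12,1\}^U$ satisfies $y(A)\le\rk(A)$ for all $A\subseteq U$ and $y(B(u,r))\ge1$ for all $u\in U$. Mark the points of value $1$ as forced and those of value $\frac12$ as free, so that (b) holds. The forced singletons and the edges of $M$ are disjoint sets of $y$-value $1$. The union of any $j$ of them thus has rank at least $j$, and Rado's theorem~\cite{rado} yields an independent set meeting all of them. Its cost is at most $2.68r$ in Euclidean space and at most $2r$ in trees.
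\end{remark}

\section{Hardness of Approximation}\label{sec:hard}

We first show that pairing alone does not improve the approximation factor, and that Theorem~\ref{thm:tree} is optimal for trees. The reduction in~\cite{thejaswi} creates large groups, so a different construction is needed. We then turn to groups with more than two points.

\subsection{Paired regime}

\begin{theorem}\label{thm:hard}
For paired fair $k$-center in general metrics, it is $\np$-hard to distinguish $\opt\le1$ from $\opt\ge3$. On the real line, it is $\np$-hard to distinguish $\opt\le1$ from $\opt\ge2$.
\end{theorem}
\begin{proof}
We reduce from label cover. We first describe the instance, then prove completeness (Claim~\ref{cl:complete}) and soundness (Claim~\ref{cl:sound}), and finally adapt the instance to the line. The three-point links below, and their wiring by two-point groups, follow the factor-$2$ reduction of Chen et al.~\cite{cllw}. The probes are what raise the gap to $3$.

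\begin{itemize}
\item \emph{Chains.} For each vertex $z\in X\cup Y$ and each ordered pair $(a,b)$ of distinct labels, there is a chain $C(z,a,b)$. We say that it belongs to $z$ and has label $a$. Its points are defined below.

\item \emph{Tests.} Let $e=(x,y)\in E$. A \emph{test} for $e$ is a set $\Gamma$ of chains of $x$ and $y$ with the following property: for every $a\in[q]$, the set $\Gamma$ contains a chain of $x$ with label $a$ or a chain of $y$ with label $\pi_e(a)$. For each edge $e$, each test $\Gamma$ for $e$, and each chain in $\Gamma$, create one point, called a \emph{port} of that chain and that test. Every chain has a port, because the set of all chains of $x$ and $y$ is a test.

\item \emph{Links.} A chain with ports $t_1,\dots,t_m$ has $m$ links. Link $i$ consists of a \emph{hub} $h_i$ and two \emph{leaves} $f_i$ and $f'_i$. The hub $h_1$ is the \emph{key} of the chain.

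\item \emph{Probes.} For every two leaves whose chains belong to the same vertex and have different labels, create a \emph{probe} and a \emph{dummy}.

\item \emph{Groups.} Within each chain, form the groups $\{f_i,t_i\}$ for $i\le m$, the groups $\{f'_i,h_{i+1}\}$ for $i<m$, and the group $\{f'_m\}$. The keys of $C(z,a,b)$ and $C(z,b,a)$ form a group. Each probe forms a group with its dummy.

\item \emph{Distances.} Join every hub to its two leaves and every probe to its two leaves. Join the ports of each test into a clique, and leave the dummies isolated. Let $d$ be the minimum of $3$ and the distance in this graph. This is a metric.
\end{itemize}
The instance is paired. It has polynomial size, because $q$ is constant and hence each edge has a constant number of tests.

\begin{claim}\label{cl:complete}
If a labeling $\sigma$ satisfies all edges, then $\opt\le1$.
\end{claim}
\begin{proof}
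Call a chain of $z$ \emph{active} if its label is $\sigma(z)$. In an active chain, choose all hubs, all ports and the leaf $f'_m$. In every other chain, choose all leaves. Choose all dummies. In a group of two keys at most one key is active; if neither is, choose one arbitrarily. This selects exactly one point from every group.

Each link has its hub or both of its leaves chosen, so its points are within distance $1$ of a center. The two leaves of a probe come from chains with different labels, so at least one of them is chosen. A test for $e=(x,y)$ contains a chain of $x$ with label $\sigma(x)$ or a chain of $y$ with label $\pi_e(\sigma(x))=\sigma(y)$. Its clique therefore contains a chosen port.
\end{proof}

\begin{claim}\label{cl:sound}
If $\opt<3$, then some labeling satisfies at least one quarter of the edges.
\end{claim}
\begin{proof}
Let $S$ be a solution of cost less than $3$. It contains every dummy, and hence no probe. It also contains a port of every test.

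Call a leaf \emph{neglected} if neither it nor its hub is in $S$. The points at distance less than $3$ from a probe are its two leaves, their hubs, and probes. So the two leaves of a probe are not both neglected. It follows that, for each vertex $z$, all chains of $z$ containing a neglected leaf have the same label.

Call a chain \emph{silent} if none of its ports is in $S$. A chain whose key is not in $S$, and which has no neglected leaf, is silent. Indeed, $h_i\notin S$ implies $f_i,f'_i\in S$. The groups then give $t_i\notin S$ and, for $i<m$, also $h_{i+1}\notin S$. The assertion follows by induction on $i$.

Let $\Lambda(z)$ be the set of labels $a$ such that no chain of $z$ with label $a$ is silent. If $a\in\Lambda(z)$, then either some chain of $z$ with label $a$ has a neglected leaf, or the keys of all chains $C(z,a,b)$ are in $S$. We saw that the first alternative holds for at most one label. So does the second, because the keys of $C(z,a,b)$ and $C(z,b,a)$ form a group. Thus $|\Lambda(z)|\le2$.

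Now fix $e=(x,y)$. The set of all silent chains of $x$ and $y$ is not a test for $e$, because every test has a port in $S$. By the definition of a test, there is a label $a\in\Lambda(x)$ with $\pi_e(a)\in\Lambda(y)$. In particular, all the sets $\Lambda(z)$ are nonempty. Choosing each $\sigma(z)$ uniformly and independently from $\Lambda(z)$ satisfies every edge with probability at least $1/4$.
\end{proof}

The two claims prove the statement for general metrics. For the line, delete the probes and dummies. Place each link on three consecutive integers, with the hub in the middle. Place the ports of each test at distinct positions in an interval of length $1$, and keep all these blocks at distance at least $3$ from one another. Claim~\ref{cl:complete} remains valid. A solution of cost less than $2$ contains a port of every test and has no neglected leaf, so the argument of Claim~\ref{cl:sound} applies to it.
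\end{proof}

\begin{remark}[Centers versus suppliers]
The same construction shows that the paired \emph{supplier} problem has gap $3$ on the line. Let the hubs, leaves and ports be suppliers, with the same groups. Place the leaves of each link at distance $2$ from its hub, one on each side. Put a client midway between each hub and each of its leaves, and one client in the interval of each test. Completeness is unchanged. A solution of cost less than $3$ again contains a port of every test and has no neglected leaf. Thus, for paired instances on the line, requiring the candidates to be served lowers the optimal factor from $3$ to $2$.
\end{remark}

\subsection{Larger groups}

The next group size already contains the whole one-per-group problem.

\begin{proposition}\label{prop:triples}
Let $\alpha\le3$. A polynomial-time $\alpha$-approximation for Euclidean one-per-group fair $k$-center with groups of size at most three yields one for arbitrary group sizes in the same dimension.
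\end{proposition}
\begin{proof}
We may assume that some group has more than three points. Then $\opt$ lies between the least positive distance $\Delta$ and the diameter $D$ of $U$. Replace each such group $\{u_1,\dots,u_m\}$ by the $m$ groups
\[
\{u_1,a_1\},\quad\{b_1,u_2,a_2\},\quad\dots,\quad\{b_{m-2},u_{m-1},a_{m-1}\},\quad\{b_{m-1},u_m\}.
\]
Place the new points $a_i$ and $b_i$ within distance $\Delta$ of each other, and farther than $3D$ from all other points.

A solution that chooses $u_j$ extends, at no greater cost, by choosing $a_i$ for $i<j$ and $b_i$ for $i\ge j$. Hence the approximation algorithm returns a solution of cost at most $\alpha\cdot\opt\le3D$. This solution meets each of the $m-1$ sets $\{a_i,b_i\}$, so it contains at most one of $u_1,\dots,u_m$. It also serves $U$ by centers in $U$. Keep these centers, and add an arbitrary point from each original group that is not yet represented.
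\end{proof}

The algorithms of~\cite{cllw,asw} have the following form. From the metric and the radius $r$ alone, they construct a matroid $N$ on $U$ in which every set of cost at most $r$ is spanning and every spanning set has cost at most $cr$. They then intersect $N$ with the given constraints. In their case $N$ is the partition matroid of a family of disjoint balls. No choice of $N$ gives a constant $c<3$ in the plane.

\begin{proposition}\label{prop:polygon}
Let $U$ be the vertex set of a regular $n$-gon with unit sides, where $n\ge10$ is not divisible by $3$. There is no matroid on $U$ in which every set of cost at most $1$ is spanning and every spanning set has cost less than $1+2\cos(2\pi/n)$.
\end{proposition}
\begin{proof}
Suppose that such a matroid exists, with rank function $\rk$. Number the vertices cyclically. For an arc $A$ of consecutive vertices, put $\phi(A)=\rk(U)-\rk(U\setminus A)$, and call $A$ \emph{essential} if $\phi(A)>0$.

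Vertices three steps apart are at distance $1+2\cos(2\pi/n)$. Hence the complement of an arc of five vertices is not spanning, and every such arc is essential. On the other hand, if $A\ne U$, then adding every third vertex of $A$ to $U\setminus A$ gives a set of cost at most $1$. Therefore
\begin{equation}\label{eq:arc}
\phi(A)\le\lfloor|A|/3\rfloor.
\end{equation}

List the inclusion-minimal essential arcs in cyclic order as $A_i=[a_i,b_i]$, and extend this list periodically along the integers. Both sequences of endpoints are strictly increasing. The arc $[a_i+1,a_i+5]$ contains a minimal essential arc, so $b_{i+1}\le a_i+5$. By~\eqref{eq:arc} we have $|A_{i+1}|\ge3$, so $a_{i+1}\le a_i+3$. It follows that
\begin{equation}\label{eq:span}
b_{i+2}\le a_{i+1}+5\le a_i+8.
\end{equation}

By minimality, $a_j$ is not in the span of $U\setminus A_j$. Starting from the complement of $[a_i,b_{i+2}]$, add $a_i$, $a_{i+1}$ and $a_{i+2}$ in this order. Just before $a_j$ is added, the current set is contained in $U\setminus A_j$, so each addition increases the rank. Thus $\phi([a_i,b_{i+2}])\ge3$, and~\eqref{eq:arc} gives $b_{i+2}\ge a_i+8$. Equality therefore holds throughout~\eqref{eq:span}, which means that $a_{i+1}=a_i+3$ for every $i$. Going once around the polygon shows that $3$ divides $n$, a contradiction.
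\end{proof}

Proposition~\ref{prop:polygon} limits a method and is not an $\np$-hardness result. Our algorithms avoid it because their matchings depend on the groups, and an optimal solution is not required to meet the matching edges.

\section{Further Related Work}\label{sec:related}

Kleindessner et al.~\cite{kam} proposed fair $k$-center for data summarization, and Jones et al.~\cite{jnn} gave a fast matching-based $3$-approximation. Chen et al.~\cite{cllw} had obtained factor $3$ for arbitrary matroids, together with a lower bound of $2$ on the line. Their reduction already uses two-point classes, apart from one class of forbidden points, so the statement about the line in Theorem~\ref{thm:hard} is essentially theirs. Angelidakis et al.~\cite{asw} gave a $2.5$-approximation for arbitrary matroids on the line. Theorem~\ref{thm:tree} closes this gap for paired instances and extends the guarantee to all tree metrics.

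Nagarajan et al.~\cite{nss} obtained a $(1+\sqrt3)$-approximation for Euclidean $k$-supplier without group constraints. They use the fact that among any three points of a unit ball, some two are within distance $\sqrt3$. Our branching property builds on this idea. Applied directly to $u$, $v$ and $g$, their fact gives~\eqref{eq:branch} with $c=1+\sqrt3$, and Claim~\ref{cl:l2} sharpens that constant. Lee et al.~\cite{lnw} showed that the Euclidean improvement for suppliers disappears under a partition matroid. Lin et al.~\cite{lin} report factors $1+\sqrt3$ and $1+\sqrt2$ for Euclidean fair $k$-center in time exponential in $k$.

Arkin et al.~\cite{arkin} studied geometric problems in which one object is chosen from each given pair. The two-coloring argument of Lemma~\ref{lem:round} is folklore, and transversals of partitions into pairs are studied, for example, by Haxell et al.~\cite{hst}. Additive guarantees for unconstrained center problems in hyperbolic spaces go back to Chepoi and Estellon~\cite{ce}, who also order points by their distance from a root.

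\section{Conclusions}\label{sec:concl}

For paired fair $k$-center, the optimal approximation factor depends on the geometry. Assuming $\mathsf P\ne\np$, it is exactly $3$ in general metrics and exactly $2$ in tree metrics, and it is at most $2.68$ in Euclidean space of any dimension. The supplier version remains at factor $3$ even on the line. We have not determined the exact Euclidean threshold, and we leave open whether factor $3$ can be beaten in Euclidean space for arbitrary group sizes. By Proposition~\ref{prop:triples}, it suffices to treat groups of three points. By Proposition~\ref{prop:polygon}, such an algorithm cannot rely on a single matroid determined by the metric and the radius.

\end{document}
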